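# Retracing DAG-ECBS: A Sharp Suboptimality Threshold for Completeness in the WinC-MAPF Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Windowed Multi-Agent Path Finding (MAPF) solvers plan $W$ steps, execute the first $e$, and replan. The WinC-MAPF framework and its bounded suboptimal extension DAG-ECBS add heuristic updates for agent groups, and both are stated to be complete even when $e<W$. We ask for which $W$, $e$ and suboptimality weights $w$ such a guarantee is possible. For the cost function and update rule of DAG-ECBS and rational $w\ge1$, we prove that a complete planner obeying its per-group bound exists if and only if

$$w\ \ge\ \min\{3,\ W-e+1\}.$$

Below this threshold there is a solvable, fully occupied grid on which no agent ever moves, whichever groups and plans are chosen. For $e<W$ and $w$ at or above the threshold, we give a complete planner, Retracing DAG-ECBS, that uses the existing group solver as a black box. We also show that all planners obeying the bound are complete exactly when $e=W$. In particular, the published completeness claims fail for $e<W$, already for an optimal planner and two agents in a corridor.

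## 1 Introduction

Multi-Agent Path Finding (MAPF) asks for collision-free paths that bring a team of agents to their goals. When planning time is short, it is common to resolve collisions only within a window of $W$ steps, execute part of the window, and plan again. Such solvers can deadlock.

The Windowed Complete MAPF (WinC-MAPF) framework (Veerapaneni et al. 2024) counters deadlock by raising the heuristic values of configurations that groups of agents have visited. It requires an optimal windowed planner, called an Action Generator (AG). Dynamic Agent Grouping ECBS (DAG-ECBS; Zhang et al. 2025) relaxes optimality to a bound with weight $w$ for each group. The first paper allows any nonempty prefix of the window to be executed, and the second executes one step. Both treat this choice as immaterial to completeness, and suboptimality is introduced only to make planning faster.

We ask how the executed length $e$ and the weight $w$ interact. An agent resting at its goal pays nothing, so the cheapest time for it to step aside is the last step of the window. If $e<W$, that step is never executed. To move earlier, the planner must be permitted to return a more expensive plan. Suboptimality is therefore *necessary* for completeness.

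Our main contribution is to determine exactly how much is necessary. For the costs, updates and per-group bound of DAG-ECBS and rational $w$, the answer is $w^*=\min\{3,W-e+1\}$, which never exceeds 3 however long the window is. The lower bound covers every grouping and tie-breaking rule. It uses a fully occupied grid in which agents move by rotating around cycles, as the standard collision rules permit. The upper bound comes from a wrapper around the existing group solver that keeps dynamic grouping and replans at every iteration. We also give a two-agent counterexample to the published claims that needs no rotations.

## 2 Preliminaries

### 2.1 Problem Formulation

There are $N$ agents on a finite undirected graph with vertex set $V$, each with its own start and goal. All instances are assumed solvable. A *group* is a nonempty set of agents, and a *configuration* of a group places its agents on distinct vertices. We write $x_G$ for the restriction of a configuration $x$ to a group $G$.

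In one *step*, each agent waits or moves to a neighbor. No two agents may end on the same vertex or swap along an edge. As in both source papers, an agent pays 0 for a step in which it rests at its goal and 1 for any other step. We use two consequences:

- The reverse of a step is a step of the same cost.
- Waiting at a configuration $z$ costs at most as much as any step into or out of $z$.

A *plan* for a group is a sequence $q=(q^0,\dots,q^W)$ of its configurations joined by steps, ignoring all other agents. Its cost is $c(q)$, and $c(q^{0:t})$ is the cost of its first $t$ steps. For a configuration $z$ of a group, $h^{BD}(z)$ is the sum of the agents' distances to their goals, and $h^*(z)$ is the optimal cost of bringing the group to its goals in isolation. We only consider configurations with finite $h^*$.

Throughout, $1\le e\le W$ are integers, $m=W-e$, and $w=r/d\ge1$ with $r,d$ positive integers.

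### 2.2 Related MAPF Works

**Windowed MAPF:** Li et al. (2020) show that agents in a rolling-horizon solver without learning can wait forever. WinC-MAPF and DAG-ECBS were designed to prevent this, and they are the closest work to ours. The latter combines ECBS (Barer et al. 2014) with merging of conflicting groups in the style of Standley (2010).

**Other Routes to Completeness:** Real-Time LaCAM (Liang et al. 2025) maintains one search tree across iterations. Adaptive-horizon CBS (Li, Pecora, Zhang, and Zardini 2026) is complete when its horizon may grow to the length of an optimal solution. Li, Zhang, and Zardini (2026) keep a full-horizon solution as a certificate and replace it only by a cheaper one. These methods do not use learned group penalties, and they do not settle when those penalties suffice.

### 2.3 Related Single Agent Works

Heuristic updates go back to LRTA\* (Korf 1990). LSS-LRTA\* (Koenig and Sun 2009) uses deeper lookahead and commits to the whole path it finds.

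Postponement under a fixed horizon is an old phenomenon. It is related to the horizon effect in game playing (Berliner 1973) and appears as "horizon-reset procrastination" in learned control (Bansal et al. 2026). In model predictive control, Pannek and Worthmann (2011) obtain stability by executing more than one step. Scokaert, Mayne, and Rawlings (1999) obtain it by requiring each new plan to improve on the previous one. We borrow this last idea. To our knowledge, the threshold and the constructions that establish it are new.

### 2.4 Windowed Complete MAPF

We restate the framework of Zhang et al. (2025) with a general execution length $e$.

**Heuristic Penalties:** A *table* stores a penalty $h_p(z)\ge0$ for each group configuration $z$, initially zero. For a configuration $z$ of a group $G$, let

$$h(z)=w\,h^{BD}(z)+\max\sum_i h_p(z_{G_i}),$$

where the maximum is over families of disjoint subgroups $G_i\subseteq G$. Define

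$$F(z)=\min\{\,w\,c(q)+h(q^W)\ :\ q\text{ is a plan for }G\text{ with }q^0=z\,\}.$$

**Action Generator Requirements:** Plans of different groups *conflict* if they collide, or if a positive penalty matches their combined final configuration and involves agents from more than one of them.

**Definition 1 (Legal AG).** At the joint configuration $x$, a *legal output* is a partition of the agents into groups, with a plan $p_G$ from $x_G$ for each group $G$, such that the plans do not conflict and

$$c(p_G)+h(p_G^W)\le F(x_G)\qquad\text{for every }G.\tag{1}$$

A *legal AG* always returns a legal output. It may use memory and randomness.

DAG-ECBS is a legal AG. Its group solver, Group-ECBS, accepts a plan only if $c+h$ is at most the smallest anchor value of an open constraint-tree node (Eqs. 8 and 9 of Zhang et al.). Every plan $q$ satisfies the constraints of some open node, and the anchor value of that node is at most $w\,c(q)+h(q^W)$. This gives (1). For $w=1$, (1) says that each group's plan is optimal.

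**Heuristic Update:** For each group, compute $U=c(p_G)+h(p_G^W)$. Then, for $t=0,\dots,W-1$, apply

$$h(p_G^t)\leftarrow\max\{\,h(p_G^t),\ U-w\,c(p_G^{0:t})\,\}.\tag{2}$$

If the second argument is larger, the entry $h_p(p_G^t)$ is raised accordingly. Otherwise the table is unchanged. The agents then execute $e$ steps, which ends one *iteration*. An AG is *complete* if, on every solvable instance, the agents reach the goal configuration after finitely many iterations.

## 3 Retracing DAG-ECBS

This section first explains why the existing argument for completeness fails. It then states the threshold and describes an AG that attains it.

**Issue with Executing Part of the Window:** The existing proof shows that $h\le w\,h^*$ is preserved, which is correct. It then argues that some heuristic value must increase along every cycle of the execution. However, (2) compares the current configuration with $p^W$, while the agents move to $p^e$. Nothing forces the value of $p^W$ to increase if the agents never get there.

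Consider a corridor with cells $0,\dots,W+3$ and one side cell adjacent to cell $W+2$. A *runner* goes from cell 0 to cell $W+3$. A *parked* agent starts at its goal, cell 1.

```
                         [ ]
 [R] [P] [ ]  ...  [ ]   [ ]   [ ]
  0   1   2        W+1   W+2   W+3
```

Take $w=1$ and $e<W$. The first optimal plan is to wait, which puts a penalty of $W$ on the start. The next optimal plan waits $W-1$ steps and then moves both agents one cell to the right. The penalty becomes $W+1$, and this plan remains the unique optimum forever. The agents never move.

Call an AG *anchor-optimal* if each group's plan attains the minimum defining $F$. DAG-ECBS is anchor-optimal when both of its search levels always expand the best anchor node, which is always in the focal list. At $w=1$, every legal AG is anchor-optimal.

**Proposition 1.** For all $e<W$ and $w\ge1$, no agent in the corridor ever moves under an anchor-optimal legal AG.

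For larger $w$, a different choice among the legal plans might escape. Our main result says when a suitable choice always exists.

**Theorem 1.** Let $1\le e\le W$, let $w\ge1$ be rational, and put $w^*=\min\{3,W-e+1\}$. In the framework of Section 2:

**(a)** If $w<w^*$, there is a solvable instance on a 4-connected grid, with every free cell occupied, on which no agent ever moves under any legal AG.

**(b)** If $w\ge w^*$, some legal AG is complete. Moreover, the AG that picks a legal output uniformly at random is complete with probability one.

**(c)** All legal AGs are complete if and only if $e=W$.

For the rest of this section, assume $e<W$ and $w\ge w^*$, and write $\lambda=w^*\in\{2,3\}$.

### 3.1 Routes

We want a group to reach the end of a chosen plan $q$. After it has advanced to $q^t$, it must still report a plan of exactly $W$ steps that satisfies (1). Padding the rest of $q$ with waits at $q^W$ can multiply the cost by a factor of order $W$. Instead, we fill the window by walking back and forth along $q$.

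The group visits the indices $0,\ \mathrm{next}(0),\ \mathrm{next}(\mathrm{next}(0)),\dots,W$ of $q$, which we call *stops*. Here

$$\mathrm{next}(t)=\begin{cases}e&t=0,\\ \min\{t+e,\,m\}&0<t<m,\\ W&m\le t<W.\end{cases}$$

**Lemma 1 (Retracing).** For every plan $q$ and stop $t$, there is an explicit plan $R_t(q)$ from $q^t$ to $q^W$, the *route*, with cost at most $\lambda\,c(q)$. If $t<W$, the route is at $q^{\mathrm{next}(t)}$ after $e$ steps. Also, $R_0(q)=q$.

For $W=4$ and $e=1$, the five routes visit these indices of $q$:

$$(0,1,2,3,4),\quad(1,2,2,3,4),\quad(2,3,2,3,4),\quad(3,4,3,3,4),\quad(4,3,2,3,4).$$

The last route starts and ends at $q^W$. Unless $q^W$ is the group's goal, reporting this route forces (2) to raise $h(q^W)$. This is the update that never happens in the corridor.

### 3.2 Group Planning

Define the *value* of a plan as $v(q)=\lambda\,c(q)+h(q^W)$. Let $\mathrm{Plan}(G)$ be any routine that returns a plan $q$ from $x_G$ with

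$$v(q)\le F(x_G).\tag{3}$$

Such a plan exists because $\lambda\le w$. In fact, Group-ECBS computes one when run with weight $w/\lambda$ and with all penalties divided by $\lambda$: its guarantee (1), multiplied by $\lambda$, is (3). So a solver with any rational weight $w_0\ge1$ can be used by setting $w=\lambda w_0$.

### 3.3 Retracing DAG-ECBS within WinC-MAPF

A *commitment* $(G,q,t)$ consists of a group, a plan and a stop. Its route is $R_t(q)$. The procedure Resolve takes commitments whose groups partition the agents. While some of their routes conflict, it replaces the groups involved by their union $G$, with commitment $(G,\mathrm{Plan}(G),0)$. Started from singletons, this is the grouping procedure of DAG-ECBS.

**Algorithm 1: Retracing DAG-ECBS (one iteration)**

```
Persistent: commitments S; record ρ, initially ∞

1  S' ← Resolve({ ({i}, Plan({i}), 0) : i an agent })
2  Φ  ← sum of v(q) over (G, q, 0) in S'
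3  if the previous iteration changed the table: ρ ← ∞
4  if Φ < ρ:  S ← S';  ρ ← Φ                        ▷ restart
5  else:
6      for each (G, q, t) in S:
7          q' ← Plan(G)
8          if v(q') < v(q): replace it by (G, q', 0)
9      S ← Resolve(S)
10 output the groups of S and their routes
11 for each (G, q, t) in S with t < W:  t ← next(t)
```

Groups are rebuilt from singletons whenever the table has changed or the fresh plans set a new record. Otherwise each group follows its plan until it finds a strictly better one or is merged. One iteration makes at most $4N$ calls to Plan.

**Theorem 2.** Let $e<W$ and $w=r/d\ge w^*$. Algorithm 1 is legal and complete. If it never forms a group with more than $k$ agents, it finishes within

$$O\big(WN^2Q^3(1+N|V|)^k\big)\text{ iterations},\qquad Q=rk|V|^k+1.$$

For fixed $k$ and $w$, this bound is polynomial in $W$, $N$ and $|V|$. It counts iterations and not the time spent inside Plan.

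### 3.4 Sketch of Proofs

Algorithm 1 is legal because each route costs at most $\lambda$ times its plan, and (3) leaves exactly that much room. While the table is unchanged, commitments can be replaced only finitely often. The groups therefore reach the ends of their plans, where they are either at their goals or must learn. Learning is bounded by $h\le w\,h^*$.

For the lower bound, we build an instance in which the cheapest possible move displaces $K$ agents from their goals, with $K$ large. Making this move in the last step of the window costs about $K$. There are two ways to make it within the first $e$ steps and end the window displaced. The agents can move and stay, which costs at least $(m+1)K$. Or they can move, return and move again, which costs at least $3K$. Neither is legal when $w<\min\{3,m+1\}$. Appendix B gives the full proofs.

## 4 Consequences for the Tested Parameters

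Zhang et al. (2025) evaluate DAG-ECBS with $e=1$. The table shows which legal AGs are complete for their parameter settings, according to Theorem 1.

| | $w=1$ | $w=1.5$ | $w=2$ | $w=3$ | $w=5$ |
|---|---|---|---|---|---|
| $W=1$ | all | all | all | all | all |
| $W=2$ | none | none | some | some | some |
| $W=4,8,16,32$ | none | none | none | some | some |

In 14 of the 30 settings, no change to the focal ordering or the grouping can give completeness. In 11 more, completeness depends on which legal plans are returned. Single-step solvers, including Single-Step CBS from the WinC-MAPF paper, are not affected by our counterexamples.

These are worst-case statements about the algorithms as specified. We ran no experiments, and the results do not contradict the reported benchmark performance.

## 5 Conclusion

Under the costs and updates of DAG-ECBS, the weight $w$ determines whether a complete legal AG exists, and the threshold is $\min\{3,W-e+1\}$. Retracing attains it with the existing group solver.

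Two questions remain. First, our matching lower bound uses a fully occupied map, and the threshold may be smaller for connected maps with an empty cell. Proposition 1 shows that $w=1$ still fails there. Second, both counterexamples use the fact that resting at a goal is free even for an agent that leaves later. We have not determined the threshold when such rests are charged.

## Appendix A: Quick Summary

**Recommended background readings:** Korf (1990) introduces heuristic updates, Veerapaneni et al. (2024) introduce group penalties, and Zhang et al. (2025) introduce the weighted framework. The proofs below need only the definitions in Sections 2 and 3.

**Relation to prior work:** Lemma 2 is Theorem 1 of Zhang et al. (2025), and the argument for $e=W$ is the standard one from these papers. We include both to keep the proofs self-contained.

### A.1 Intended Takeaways

1. When only part of the window is executed, bounded heuristic values do not imply completeness.
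2. In the framework of Section 2, no legal AG is complete for $w<\min\{3,W-e+1\}$.
3. For $e<W$ and all other rational $w$, retracing a committed plan gives a complete legal AG.

## Appendix B: Proofs

### B.1 Bounded Heuristic Values

Call a table *valid* if every entry is a nonnegative multiple of $1/d$ and satisfies $w\,h^{BD}(z)+h_p(z)\le w\,h^*(z)$. The zero table is valid, and each instance has finitely many valid tables.

**Lemma 2.** For a valid table, $h\le w\,h^*$ and $F\le w\,h^*$. Applying (2) to a legal output keeps the table valid.

*Proof.* A solution for a group restricts to a solution for each subgroup. Hence

$$\sum_i h^*(z_{G_i})\le h^*(z)\tag{4}$$

for disjoint subgroups $G_i$. Take a family attaining the maximum in the definition of $h(z)$ and complete it to a partition with singletons. Validity and (4) give $h(z)\le w\,h^*(z)$.

Let $q$ be the first $W$ steps of an optimal solution from $z$, padded with rests if necessary. Then $F(z)\le w\,c(q)+w\,h^*(q^W)=w\,h^*(z)$.

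Finally, (1) gives

$$U\le w\,h^*(x_G)\le w\,c(p_G^{0:t})+w\,h^*(p_G^t).$$

So the value proposed in (2) is at most $w\,h^*(p_G^t)$. It is also a multiple of $1/d$. ∎

Entries only increase, so the table changes finitely often in any run.

### B.2 Proof of Proposition 1

The instance is solvable: the parked agent enters the side cell, lets the runner pass, and returns.

Let $x$ be the start and put $n=W+3$. We show by induction that each iteration begins at $x$, with no positive entry other than possibly $h_p(x)$.

If the agents form separate groups, the runner's unique anchor-optimal plan moves right at every step, and the parked agent's plan is to rest. These plans collide. So the output is a single group.

Within $W$ steps, neither agent can reach the side cell, and the runner cannot reach its goal. Every plan $q$ therefore ends with the runner at a cell $i$ and the parked agent at a cell $1+j$, where $0\le i\le j$. Let $\gamma\ge j$ be the cost paid by the parked agent. Then

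$$w\,c(q)+h(q^W)=w(W+n)+w(\gamma+j-i)+\begin{cases}h_p(x)&j=0,\\0&j\ge1.\end{cases}$$

Among plans with $j=0$, the minimum requires $\gamma=0$, so both agents wait throughout. Among plans with $j\ge1$, the minimum requires $\gamma=j=i=1$, so both agents wait $W-1$ steps and then move right.

In both cases $p^t=x$ for all $t\le W-1$. Thus (2) can change only $h_p(x)$. Since $e\le W-1$, the agents remain at $x$. ∎

### B.3 Proof of Theorem 1(a)

Assume $1\le w<\min\{3,m+1\}$, so $m\ge1$. Put

$$\varepsilon=\lfloor w\rfloor+1-w\in(0,1],\qquad D=9W+72.$$

Choose even integers $K\ge D/\varepsilon$ and $L>6K+D$.

**The instance.** The graph consists of a cycle $A=(o,a_1,\dots,a_{K-1})$ and a cycle $B=(o,b_1,\dots,b_{L-1})$ that share only the vertex $o$. To obtain it as a grid map, take the boundaries of two rectangles in opposite quadrants with common corner $o$, with side lengths $2\times(K/2-2)$ and $2\times(L/2-2)$. Block all other cells.

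Every vertex holds an agent. In the start configuration $x$, the agents on $b_1,b_2,b_3$ have goals $b_3,b_1,b_2$, respectively. We call them *strays*. All other agents start at their goals, so $h^{BD}(x)=4$. The $K$ agents on $A$ are the *ring agents*, and $O$ is the set of all other agents.

A joint step permutes the vertices without swaps, so it moves agents around vertex-disjoint cycles of the graph. Each joint step is therefore a wait, a rotation of $A$ by one position, or a rotation of $B$ by one position.

**Solvability.** We use a commutator, as is standard in pebble motion (Kornhauser, Miller, and Spirakis 1984). Let $\alpha$ and $\beta$ be the rotations with $\alpha(o)=a_1$ and $\beta(o)=b_1$. Then

$$\beta\alpha\beta^{-1}\alpha^{-1}=(o\ b_1)(a_1\ b_1),$$

which is a 3-cycle on $\{a_1,o,b_1\}$. Conjugating successively by $\beta$, $\alpha^{-1}$ and $\beta$ moves its support to $\{a_1,b_1,b_2\}$, then $\{o,b_1,b_2\}$, then $\{b_1,b_2,b_3\}$. This last 3-cycle or its inverse solves the instance.

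**The cost of $O$ in isolation.** Without the ring agents, $A$ is empty. In four steps, the strays move from $(b_1,b_2,b_3)$ to $(a_{K-1},a_2,a_1)$. In four more steps, they re-enter $B$ in the order first, third, second, and reach their goals. Everyone else rests, so

$$h^*(x_O)\le24.\tag{5}$$

**Invariant.** We show that every iteration begins at $x$ and that all positive entries of the table are on restrictions of $x$. This holds initially. Assume it holds now, take any legal output, and let $p$ be the combined plan.

*Step 1: bounding the right side of (1).* Let $q$ wait $W-1$ steps and then rotate $A$, and put $y=q^W$. Then $c(q)=3W+K$. Every ring agent has moved in $y$, so no positive penalty matching $y$ involves a ring agent. By Lemma 2, (4) and (5),

$$\sum_G h(y_G)\le wK+w\,h^*(x_O)\le wK+24w.$$

The restriction $q_G$ is a candidate in the minimum defining $F(x_G)$. Summing (1) over the groups and using $w<3$ gives

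$$c(p)+w\,h^{BD}(p^W)\le w(3W+K)+wK+24w<2wK+D.\tag{6}$$

*Step 2: $B$ does not rotate.* A rotation of $B$ costs at least $L>6K+D$, which contradicts (6).

So $p$ is described by the signed offsets $j_0=0,j_1,\dots,j_W$ of $A$, with $|j_t-j_{t-1}|\le1$. Call step $t$ *active* unless $j_{t-1}=j_t=0$, and let $s$ be the number of active steps. Since $K>2W$,

$$c(p)=3W+sK,\qquad h^{BD}(p^W)=4+K|j_W|.$$

As $D/K\le\varepsilon$, inequality (6) yields

$$s+w|j_W|<2w+\varepsilon.\tag{7}$$

*Step 3: nothing moves in the first $e$ steps.* There are three cases.

- **$j_W=0$.** Here $p^W=x$. Compare each group's plan in (1) with the plan that only waits. The heuristic terms cancel, and summing gives $3W+sK\le3wW<K$. Hence $s=0$.
- **$|j_W|\ge2$.** Here $s\ge2$, so (7) gives $2<\varepsilon$, which is false.
- **$|j_W|=1$.** Here (7) gives $s<w+\varepsilon=\lfloor w\rfloor+1$. Hence $s\le\lfloor w\rfloor\le\min\{2,m\}$. Leaving offset 0, returning and leaving again takes at least three active steps. So the active steps are exactly the last $s$ steps.

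In every possible case, $p^t=x$ for $t\le W-s$, and $W-s\ge W-m=e$. The agents therefore stay at $x$.

*Step 4: nothing is learned away from $x$.* If $s\le1$, then $p^t=x$ for all $t\le W-1$, so (2) writes only on restrictions of $x$.

If $s=2$, then $w\ge2$ and $j_{W-1}=j_W=\pm1$. The only additional configuration treated by (2) is $p_G^{W-1}=p_G^W$. In each of the last two steps, a group pays 1 for each of its strays and ring agents. These two steps thus have equal cost, and

$$c(p_G)\le2\,c(p_G^{0:W-1})\le w\,c(p_G^{0:W-1}).$$

The value proposed at $t=W-1$ is then at most $h(p_G^W)$, so it changes nothing. The invariant is preserved. ∎

**Remark.** Steps 1–3 use only two properties of the table: it satisfies $h\le w\,h^*$, and its positive entries are on restrictions of $x$. The lower bound therefore also holds for every other learning rule that preserves $h\le w\,h^*$ and writes only on group configurations that have actually been visited.

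### B.4 Proof of Lemma 1

Let $c_\tau$ be the cost of the step from $q^{\tau-1}$ to $q^\tau$, which we call step $\tau$.

A *backward detour* of length $\ell\le2i$ at index $i$ goes back $\lfloor\ell/2\rfloor$ steps along $q$, waits once if $\ell$ is odd, and returns to $q^i$. It has $\ell$ steps and is collision-free. Charge the wait, if there is one, to the step of $q$ that enters the turning point. The detour is then paid for by charging each of the steps $i-\lceil\ell/2\rceil+1,\dots,i$ at most twice. A *forward detour* of length $\ell\le2(W-i)$ is defined symmetrically and charges only steps after index $i$.

Every positive stop is at least $e$, and the only stop in $[m,W)$ is $\max\{e,m\}$. So the following four cases cover all stops.

**Case $t=0$.** Take $R_0(q)=q$.

**Case $0<t<m$.** Put $t'=\mathrm{next}(t)$, so that $e\le t'\le m$. The route has four parts:

1. Follow $q$ from $t$ to $t'$.
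2. Make a forward detour of length $e-(t'-t)$. It fits because $W-t'\ge e$.
3. Make a backward detour of length $t'-e$.
4. Follow $q$ from $t'$ to $W$.

The first two parts take $e$ steps and end at $q^{t'}$. The last two take $W-e$ steps. Steps $\tau\le t'$ are charged at most once in part 1 and twice in part 3. Steps $\tau>t'$ are charged at most twice in part 2 and once in part 4. The cost is at most $3c(q)$. This case requires $m\ge2$, so $\lambda=3$.

**Case $t=\max\{e,m\}$.** The route has three parts:

1. Make a backward detour of length $t-m$ at $t$.
2. Follow $q$ from $t$ to $W$.
3. Make a backward detour of length $m$ at $W$.

The first two parts take $W-m=e$ steps and end at $q^W$. If $t=m$, part 1 is empty and each step is charged at most three times. If $t=e>m$, part 1 charges only steps $\tau\le e$, at most twice each. Parts 2 and 3 charge only steps $\tau>e$, at most three times each. So the cost is at most $3c(q)$.

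When $m=1$, we have $t=W-1$, and part 3 is a single wait. The cost is then at most $2\sum_{\tau<W}c_\tau+2c_W=2c(q)$, as required for $\lambda=2$.

**Case $t=W$.** Make a backward detour of length $W$ at $W$. Its cost is at most $2c(q)$. ∎

### B.5 Proof of Theorem 2

The proof works from any solvable configuration and any valid table.

**Legality.** We show by induction that each commitment $(G,q,t)$ used in line 10 satisfies

$$x_G=q^t\qquad\text{and}\qquad v(q)\le F(x_G).\tag{8}$$

Given (8), Lemma 1 implies that its route starts at $x_G$ and satisfies

$$c(R_t(q))+h(q^W)\le v(q)\le F(x_G).$$

This is (1), and Resolve has removed all conflicts. So the output is legal, and the table remains valid.

Before proving (8), we record what it implies for a commitment used at $t=W$, whose route starts and ends at $x_G$.

- **(i)** If $x_G$ is not the group's goal, the route costs at least 1. Then $U>h(x_G)$, the table changes, and the next iteration restarts.
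- **(ii)** If $x_G$ is the group's goal, then $v(q)\le F(x_G)=0$ by Lemma 2. So $c(q)=0$, and the route rests at the goal.

A commitment created in the current iteration satisfies (8) by (3). Any other commitment was used in the previous iteration and has just survived line 8. Survival gives $v(q)\le v(q')\le F(x_G)$. If its previous stop was less than $W$, then $x_G=q^t$ by Lemma 1. If its previous stop was $W$, then case (i) is excluded because the current iteration did not restart, and case (ii) gives $x_G=q^W$. This proves (8).

**Termination.** Suppose all groups formed have at most $k$ agents, which always holds with $k=N$. Such a group has an optimal solution that repeats no configuration, so $h^*\le k|V|^k$. By Lemma 2, (3) and (8), the entries that are raised and the values of committed plans are multiples of $1/d$ in $[0,wk|V|^k]$. There are $Q$ such multiples. We count in four stages.

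1. At most $(1+N|V|)^k$ entries belong to groups of size at most $k$. So at most $Q(1+N|V|)^k$ iterations change the table.

2. While the table is unchanged, each restart strictly decreases $\rho$, a multiple of $1/d$ in $[0,Nwk|V|^k]$. So there are at most $NQ$ restarts for each state of the table.

3. Between consecutive restarts, the table is fixed and groups only merge. So at most $2N-1$ groups occur. Each has at most $Q$ commitments, because line 8 strictly decreases the value. Hence at most $2NQ$ of these iterations put a new commitment into $S$.

4. Suppose an iteration puts a new commitment into $S$ and the next $W$ iterations do not. Since $\mathrm{next}(t)>t$, all commitments in the last of these iterations have $t=W$. If the agents are not all at their goals, case (i) applies to some group, and the following iteration restarts. So iterations with new commitments are at most $W+1$ apart.

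Multiplying the four bounds gives $O(WN^2Q^3(1+N|V|)^k)$ iterations. ∎

### B.6 Proof of Theorem 1(b) and (c)

**Part (c).** If $e<W$, Proposition 1 gives a legal AG that is not complete.

Let $e=W$, and suppose a run never reaches the goal. By Lemma 2, the table is eventually constant. From then on, (2) with $t=0$ implies $h(x_G)\ge c(p_G)+h(p_G^W)$ for every group. Therefore

$$h(x)\ \ge\ \sum_G h(x_G)\ \ge\ c(p)+\sum_G h(p_G^W)\ =\ c(p)+h(p^W).$$

The first inequality follows from the maximum in the definition of $h$. The equality holds because no positive penalty matching $p^W$ spans two groups. The next configuration is $p^W$, and $c(p)\ge1$. So $h$ falls by at least 1 in every iteration, which contradicts $h\ge0$.

**Part (b).** A legal output always exists, since one may put all agents in one group and take a plan attaining $F$. For $e=W$, part (c) shows that every legal AG is complete. For $e<W$ and $w\ge w^*$, Theorem 2 gives a complete legal AG.

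For the random AG, consider the pairs consisting of a solvable joint configuration and a valid table. There are finitely many such pairs, and each has finitely many legal outputs. The preceding arguments apply from every pair, so from each one some finite sequence of legal outputs reaches the goal. The random AG thus defines a finite Markov chain in which the goal is reachable from every state. It reaches the goal with probability one. ∎
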